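# Learning Always-Loaded Context under an Exchange Condition: A Sharp $(\ln t)/t$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The instructions in an LLM agent's context file interfere with one another. The existing guarantee for learning a good file from session transcripts assumes one known dilution curve for all instructions, with loads proportional to intrinsic compliance. We replace this model by two qualitative conditions. First, adding instructions never raises the compliance of an instruction already loaded. Second, redistributing instructions among several files that contain $i$ cannot make every new file worse for $i$ than every old one. The conditions allow an unknown, possibly discontinuous curve for each instruction and an unknown load for each pair.

We determine how fast this class can be learned. Suppose there are $N$ candidates and at most $m\le N$ edits per $L$ sessions. The curator sees which loaded instructions were followed, and sees gains only on single-instruction files. For large $t$ and large $N$, the best worst-case regret over $N^t(1+L/m)$ sessions is a fraction $(\ln t\pm O(\ln\ln t))/t$ of the optimal value, up to a lower-order additive term. Without the second condition, or with whole-file scores as the only feedback, any constant fraction of the optimum can require exponentially many sessions. The bounds count sessions, not computation, and their constants are large.

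## 1 INTRODUCTION

An agent that maintains a web service is told in its `AGENTS.md` to keep diffs small, to add a test with every change, and to tidy any code it touches. The third rule works against the first and hardly affects the second. A fourth rule, about log formats, conflicts with none of them but draws some attention from each. The best file depends on all these effects, and the curator knows none of them in advance.

Liu, Yang and Zhao (2026) model this choice as a capacitated assortment problem with censored feedback. Their size bound applies to general compliance functions under an attention capacity. Their regret bound needs much more: one known smooth curve discounts all instructions equally, each load is a known multiple of intrinsic compliance, and total compliance increases over the explored loads. Experiments show that conflicts in fact depend on the pair of instructions involved (Anand and Chattaraj, 2026). Liu et al. close by asking for weaker conditions under which values can be identified when instructions interact in different ways.

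Identification matters because it leads to a good file, so we ask for the good file directly. Can it be learned with no formula for compliance? If so, how many sessions does it take?

We answer the first question with an *exchange condition*. It has no parameters and refers only to the order of observable compliance rates. Together with monotone dilution, it makes a $(1-\epsilon)$ fraction of the optimum learnable from polynomially many sessions, up to a small additive error, for every fixed $\epsilon>0$. The policy does not have to recover any load or curve.

We answer the second question with matching bounds. As the pool grows and then $\epsilon\to0$, the number of sessions needed is

$$(1+L/m)\,N^{(1+o(1))\,\epsilon^{-1}\ln(1/\epsilon)} .$$

Dominating sets explain the logarithm. A curator who cannot resolve a conflict among $t$ instructions must drop one of them or give up the instruction they affect. Doing so for all conflicts at once can cost a $(\ln t)/t$ fraction of the file.

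**Contributions.**
(i) A structural theorem for monotone dilution with exchange. A model that fits $N^k$ suitable test files cannot much underrate any file, with high probability, once about a $(\ln k)/k$ fraction of that file is deleted at random (Theorem 1).
(ii) A policy for this class with relative regret $(\ln t+O(\ln\ln t))/t$, plus a lower-order additive term, over $N^t(1+L/m)$ sessions. It obeys the token budget and the edit cap throughout (Theorem 2).
(iii) A lower bound with the same leading constant for large pools, valid even with known gains, one known smooth curve and noiseless feedback (Theorem 3).
(iv) Exponential lower bounds when the exchange condition or the compliance data are removed (Proposition 2).

Section 2 states the conditions, Section 3 constructs the tests, and Section 4 gives the learning results. All proofs are in the appendix.

## 2 MODEL

**Primitives.** We keep the notation of Liu et al. (2026). A file is a subset $S$ of the pool $[N]$. Instruction $i$ costs $c_i>0$ tokens, and $S$ is *feasible* if $C(S)=\sum_{i\in S}c_i\le B$. We assume $c_i\le B$ for all $i$.

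Instruction $i$ is relevant with probability $p_i$. When relevant, it is followed with probability $q_i(S)$, and following it yields an expected gain $r_i\in[-1,1]$. With $w_i=p_ir_i$ and token price $\kappa>0$, the value of a file is

$$R(S)=\sum_{i\in S}\big(w_i\,q_i(S)-\kappa c_i\big).$$

Let $S^\star$ be an optimal feasible file and $R^\star=R(S^\star)\ge0$. The curator knows $c$, $B$ and $\kappa$, but not $p$, $r$ or $q$. For a vector $b$ we write $b(S)=\sum_{j\in S}b_j$.

**Two conditions.** Both concern feasible files only. The first is the basic assumption of Liu et al.

**Assumption 1 (Monotone dilution).** If $i\in S\subseteq S'$, then $q_i(S')\le q_i(S)$.

**Assumption 2 (Exchange).** Let $S_1,\dots,S_n$ and $S'_1,\dots,S'_n$ be files containing $i$, such that every instruction occurs equally often in the two lists. Then

$$\max_{v}\,q_i(S'_v)\ \ge\ \min_{v}\,q_i(S_v).$$

The second list holds the same distractions as the first, only distributed differently. The condition says that they cannot have become worse everywhere.

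**Examples.** The following models satisfy both assumptions.

- *Shared dilution.* Here $q_i(S)=\theta_i\,g(a(S))$ with $g$ nonincreasing and $a\ge0$. The curve may be unknown, and $\theta_i$ need not be related to $a_i$.
- *Pairwise interference.* For any nonincreasing curves $g_i$ and any loads $a_{ij}\ge0$,
$$q_i(S)=g_i\Big(\sum_{j\in S}a_{ij}\Big).\tag{1}$$
The two lists place the same total load on $i$. Hence some new file is no heavier than the heaviest old one.
- *Priced attention.* Instruction $j$ demands attention $\psi_j(\lambda)\in[0,1)$ at price $\lambda$, where $\psi_j$ is continuous, nonincreasing and tends to zero. Let $\lambda(S)$ be the least price $\lambda\ge0$ with $\sum_{j\in S}\psi_j(\lambda)\le\bar Q$, for a capacity $\bar Q>0$. Put $q_i(S)=\psi_i(\lambda(S))$. Exchange follows by summing demands at the highest price among the old files.

In the last example the relative loads of instructions change with the price. We therefore cannot assume a single load vector, even for one fixed $i$.

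## 3 STRUCTURAL PROPERTIES

Fix an instruction $i$. Let $\mathcal S_i$ consist of the sets $S\subseteq[N]\setminus\{i\}$ with $C(S)\le B-c_i$. We identify such a set with the feasible file $S\cup\{i\}$. A *knapsack family* is a family of the form $\{S\in\mathcal S_i:b(S)\le\beta\}$, with positive weights $b_j$ and $\beta\in\mathbb R$. Constants in $O(\cdot)$, and thresholds implied by "sufficiently large", are absolute unless stated otherwise.

**Level sets.** The exchange condition is the classical test for threshold functions (Elgot, 1961; Taylor and Zwicker, 1992), applied at every level of compliance.

**Proposition 1 (Each level is a knapsack).** *Under Assumption 1, Assumption 2 holds if and only if $\{S\in\mathcal S_i:q_i(S)\ge y\}$ is a knapsack family for every $i$ and $y$.*

The weights may depend on both $i$ and $y$.

**Testing a model.** A curator can keep one hypothesized knapsack family for each level of a fine grid. Noise prevents it from deciding on which side of a level a nearby file lies. It can only check that each hypothesis lies between two consecutive true level sets, and only on the files it plays. The next theorem shows that this weak check suffices.

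Write $S_\varepsilon$ for the random set obtained by deleting each element of $S$ independently with probability $\varepsilon$.

**Theorem 1 (Few tests suffice).** *For every sufficiently large integer $k$ there is $\varepsilon=(\ln k+O(\ln\ln k))/k$ with the following property. Let $N\ge2$ and $M=N^{250}$, and let $\mathcal H_1\subseteq\dots\subseteq\mathcal H_M$ be knapsack families. Then there is a family $\mathcal T\subseteq\mathcal S_i$ of at most $N^k$ tests such that, whenever knapsack families $\mathcal K_1\subseteq\dots\subseteq\mathcal K_{M+1}$ satisfy*

$$\mathcal K_\ell\cap\mathcal T\ \subseteq\ \mathcal H_\ell\cap\mathcal T\ \subseteq\ \mathcal K_{\ell+1}\qquad(1\le\ell\le M),\tag{2}$$

*every $S\in\mathcal K_1$ has $\Pr(S_\varepsilon\in\mathcal H_M)\ge1-1/k$.*

The tests depend on the hypotheses but not on the true families. The deletion rule depends on neither, so one random deletion serves all instructions at once.

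The proof considers a file that the hypotheses reject by a wide margin. It builds a random test just inside a hypothesized boundary and moves its mean a small step toward that file. Light instructions absorb the rounding error, so the resulting random test always falls just outside. If the file belonged to $\mathcal K_1$, these tests would violate the exchange condition. The step changes few heavy instructions, which lets many files share the same tests.

## 4 LEARNING WITH CENSORED FEEDBACK

### 4.1 Setup

The file starts empty and must be feasible in every session. Each epoch of $L$ sessions permits $m$ additions or removals, where $1\le m\le N$. If $S_1,\dots,S_T$ are the files played, the regret is $\mathrm{Reg}_T=\sum_{n\le T}(R^\star-\mathbb E R(S_n))$. Let $\Delta_{\max}$ be the largest value of $R^\star-R(S)$ over feasible files.

**Assumption 3 (Feedback).** In a session with file $S$, the curator sees for each $i\in S$ whether $i$ was both relevant and followed. This indicator has mean $p_iq_i(S)$. If $S=\{i\}$, the curator also sees a score in $[-1,1]$ with mean $w_iq_i(\{i\})$. Given the file, a session is independent of the past.

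This is less information than the magnitude feedback of Liu et al. We need no signal about absent instructions, no independence within a session, and no lower bound on $p_i$.

### 4.2 The policy

Put $f_i(S)=\max(w_i,0)\,q_i(S)\in[0,1]$. Its level sets are knapsack families by Proposition 1. Let $\eta=N^{-254}$ and $y_\ell=1-\ell\eta$. A *trial* plays one file $F$ for $N^{511}$ fresh sessions. Once all singletons have been tried, a trial yields estimates $\hat f_i(F)$ that are accurate to $\eta/4$ with high probability (Lemma B.1).

For each $i$ and each $0\le\ell<1/\eta$, the policy keeps a knapsack family $\mathcal H_{i,\ell}$ as its guess of $\{f_i\ge y_\ell-\eta/2\}$. A tried file $F\ni i$ is a *counterexample* to this guess if either

- $F\in\mathcal H_{i,\ell}$ and $\hat f_i(F)<y_\ell-3\eta/4$, or
- $F\notin\mathcal H_{i,\ell}$ and $\hat f_i(F)\ge y_\ell-\eta/4$.

Guesses are initialized and updated by the cutting-plane rule of Lemma B.2. They define the fitted values

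$$\phi_i(S)=\max\big(\{0\}\cup\{y_{\ell+1}:S\in\mathcal H_{i,\ell}\}\big),\qquad \hat R(S)=\sum_{i\in S}\big(\phi_i(S)-\kappa c_i\big).$$

> **Algorithm 1: Test, then commit** (parameter $k$)
>
> 1. Try every singleton file.
> 2. If some $F$ lies in $\mathcal H_{i,\ell}\setminus\mathcal H_{i,\ell+1}$, try $F$ and go to step 5.
> 3. For every $i$ and every window of $M$ consecutive levels, try the tests that Theorem 1 assigns to the guesses in that window.
> 4. Try a feasible file $\hat S$ that maximizes $\hat R$.
> 5. If this round produced a counterexample, update one guess with it and return to step 2. Otherwise keep $\hat S$ for all remaining sessions.
>
> Between trials, make edits as early as the cap allows, with removals before additions.

We do not bound the computation in steps 2–4. Even with known parameters, optimizing under (1) contains the maximum independent set problem.

### 4.3 Regret under an edit cap

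**Theorem 2 (Upper bound).** *Suppose Assumptions 1–3 hold. Let $t$ be a sufficiently large integer, $N\ge t$, and $T\ge N^t(1+L/m)$. Algorithm 1 with $k=t-1029$ satisfies*

$$\frac{\mathrm{Reg}_T}{T}\ \le\ \frac{\ln t+O(\ln\ln t)}{t}\,R^\star+\frac{1+2\Delta_{\max}}{N^2}.$$

The first term is relative to the value net of token costs. Gains may have either sign, and no bound is placed on the number of instructions in a file.

**Theorem 3 (Lower bound).** *For every sufficiently large integer $t$ there is $N_0(t)$ such that the following holds for $N\ge N_0(t)$ and $T\le N^t(1+L/m)$. Every policy has an instance of (1), with $R^\star\ge1/4$ and $\Delta_{\max}\le2R^\star$, on which*

$$\frac{\mathrm{Reg}_T}{T}\ \ge\ \frac{\ln t-4\ln\ln t}{t}\,R^\star .$$

*This holds even if all gains are known, all instructions share one known smooth curve, and each session reveals the exact compliances of the loaded instructions.*

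On these instances the additive term of Theorem 2 is at most $8R^\star/N^2$. The two theorems therefore agree in their leading constant. Solving $\epsilon=(\ln t)/t$ for $t$ gives the session count in Section 1.

With tied loads, the edit-cap term of Liu et al. corresponds to order $NL/m$ sessions, and their policy remains far cheaper than ours in that case. Theorem 3 shows that the larger exponent is a cost of unknown interactions which no policy avoids.

### 4.4 What cannot be dropped

**Proposition 2 (Two exponential barriers).** *Let $N$ be even and let $1\le d\le N/4$ be an integer. In each of the following settings, every policy has an instance with $R^\star\ge1/2$ and*

$$\mathrm{Reg}_T/T\ \ge\ \big(1-4d/N-T2^{-d}\big)R^\star .$$

*(a) Compliance follows (1), and a session reveals only the exact value $R(S)$ of the whole file.*

*(b) Compliance is required to satisfy only Assumption 1, and a session reveals the exact gains and compliances of the loaded instructions.*

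Liu et al. show that compliance data alone cannot reveal value. Part (a) is a counterpart: comparing whole files by their scores can take exponentially long, even without noise. By Theorem 2, scores of single instructions suffice once compliance is recorded as well.

## 5 RELATED WORK

**Assortment and choice models.** Learning results for capacitated assortments usually fix a parametric model, such as the multinomial logit (Rusmevichientong, Shen and Shmoys, 2010) or the tied-load model of Liu et al. (2026). Assumption 1 is the item-level part of regularity, under which Berbeglia and Joret (2020) analyze revenue-ordered assortments. Our priced-attention example follows the allocation rules of sparsemax (Martins and Astudillo, 2016) and additive perturbed utility (Fudenberg, Iijima and Strzalecki, 2015).

**Hidden knapsack constraints.** The closest optimization problem is that of Messana, Chen, Lodi and Ceselli (2024), who access unknown knapsack constraints through exact membership oracles. They prove a deterministic lower bound of $\Omega(N^{1/\epsilon})$ queries for one constraint. They also propose a loop that fits, tests and optimizes, without a polynomial query guarantee. Algorithm 1 has the same outline. Our setting has noisy answers and a separate constraint for every instruction and level, and the exponent gains a logarithm.

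**Learning threshold functions.** Our update rule is the cutting-plane approach of Maass and Turán (1994). Using a small certificate in place of an equivalence query is also a known idea (Hegedüs, 1995). Abasi, Abdi and Bshouty (2014) learn halfspaces with weights in $\{0,\dots,t\}$ exactly from $N^{O(t)}$ queries, using small perturbations of intervals. Our tests have a similar shape, but must handle unbounded weights, a token budget and ambiguity between levels. Random deletion followed by repair is the alteration method (see Bansal et al., 2012). The random set system in our lower bound follows the argument of Alon (1990) for transversal numbers.

**Bandits with nonlinear rewards.** Single-index bandits allow an unknown link, with regularity conditions on the link and on the distribution of arms (Kang et al., 2025; Dey, Bhore and Ghosh, 2026). Chen, Han and Wang (2021) show that adversarial combinatorial bandits with general links can require treating each subset separately. We know of no earlier polynomial-session approximation scheme for (1), or for the larger class defined by Assumptions 1 and 2.

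## 6 CONCLUSION

Monotone dilution and exchange suffice to learn a nearly optimal context file from compliance records and singleton scores. For large pools, the worst-case relative loss after $N^t(1+L/m)$ sessions is asymptotic to $(\ln t)/t$. The result locates the limit of learning in this class; Algorithm 1 is not a practical procedure.

Two questions remain. One is whether exchange between just two files is enough. The other is how much synergy between instructions can be tolerated, since Assumption 1 excludes it.

## A PROOFS FOR SECTION 3

The ground set $[N]\setminus\{i\}$ has at most $N^n$ subsets of size at most $n$. We list every set in index order. A *prefix* is an initial segment of this list, and an *arc* is a cyclically consecutive segment. Both may be empty or complete. A set has at most $N$ prefixes and at most $N^2$ arcs. Ties are broken by index, and $\mathbf 1_S$ is the indicator vector of $S$.

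### A.1 Level sets

*Proof of Proposition 1.* Suppose Assumption 2 holds, and let $\mathcal K$ be a level set. The claim is trivial if $\mathcal K$ is empty or equals $\mathcal S_i$.

Otherwise consider the convex hulls of the indicator vectors of $\mathcal K$ and of $\mathcal S_i\setminus\mathcal K$. If they met, two rational convex combinations would be equal. Clearing denominators would give two lists that violate Assumption 2. So there are $a$ and $\beta$ with $a(S)<\beta$ on $\mathcal K$ and $a(S)>\beta$ on $\mathcal S_i\setminus\mathcal K$.

Replacing $a$ by its positive part replaces $a(S)$ by $\max_{S'\subseteq S}a(S')$. Both inequalities survive, because $\mathcal K$ is closed under subsets. Adding a small constant to every weight then makes the weights positive.

Conversely, given two lists, take weights for the level $y=\min_v q_i(S_v)$. The lists have equal total weight, so some $S'_v$ has weight at most $\beta$. ∎

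### A.2 Two rounding lemmas

The first lemma is systematic sampling (Madow, 1949). The second is standard vertex rounding.

**Lemma A.1 (Random arcs).** *Suppose $0<b_j\le\sigma$ on a nonempty set $Z$, and $0\le z\le b(Z)$. There is a random arc $A$ of $Z$ with $\mathbb E\mathbf 1_A=(z/b(Z))\mathbf 1_Z$ and, always, $|b(A)-z|<\sigma$.*

*Proof.* Place the elements around a circle as consecutive segments of lengths $b_j$. Choose a uniformly random half-open window of length $z$, and select the elements whose segments start in it. Each element is selected with probability $z/b(Z)$. Moving both ends of the window forward to the nearest starting point gives the union of the selected segments. Each end moves by an amount in $[0,\sigma)$. ∎

**Lemma A.2 (Balanced step).** *Suppose $0<b_j\le u$ and $c_j\le c^*$ on $Y\cup P$, and $\gamma\in[0,1]$. There is a random set $Y^+\subseteq Y\cup P$ with $\mathbb E\mathbf 1_{Y^+}=(1-\gamma)\mathbf 1_Y+\gamma\mathbf 1_P$ such that, always,*

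$$|b(Y^+)-\mathbb E\,b(Y^+)|\le3u,\qquad C(Y^+)\le\max\{C(Y),C(P)\}+3c^*,\qquad |Y^+\triangle Y|\le\gamma|Y\triangle P|+3.$$

*Proof.* Fix the coordinates outside $Y\triangle P$. On the remaining cube, weight, cost and distance from $\mathbf 1_Y$ are affine functions. Consider the polytope on which all three take their values at the prescribed mean. Each vertex has at most three fractional coordinates. Write the mean as a convex combination of vertices, draw a vertex accordingly, and round its fractional coordinates without bias. ∎

### A.3 Proof of Theorem 1

Set

$$\lambda=\ln\ln k,\qquad s=\Big\lceil\frac{k\lambda}{\ln k}\Big\rceil,\qquad h=k-48s-319,\qquad \varepsilon=\frac{\ln k+124\lambda}{h(1-e^{-\lambda})}.$$

Then $h=k(1-O(\ln\ln k/\ln k))$ and $\varepsilon=(\ln k+O(\ln\ln k))/k$. Fix weights $b^\ell$ and a threshold $\beta^\ell$ for each $\mathcal H_\ell$.

Call a set in $\mathcal S_i$ *small* if it has at most $h+123$ elements. For any other $S\in\mathcal S_i$, let $H$ be its $h$ heaviest elements under $b^M$, and let $u_0$ be the least $b^M$-weight in $H$. Call $S$ *deep* if

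$$b^M(S)-\beta^M\ >\ 124u_0+b^M(S\setminus H)/s.\tag{3}$$

A *suspect* is a deep set all of whose small subsets lie in $\mathcal H_1$. Steps 1–3 attach data to each suspect $S$, using only the hypotheses. Step 4 builds the tests from these data. Step 5 shows that no suspect lies in $\mathcal K_1$, and Step 6 concludes.

**Step 1 (a level without ambiguity).** Set aside the three costliest elements of $S\setminus H$, and let $c^*$ be the least of their costs. Let $U_0$ be the rest of $S\setminus H$.

A *frame* is a triple $(J,D,I)$ in which $J$ and $D$ are disjoint 60-element subsets of $U_0$, and $I$ is an arc of $U_0\setminus(J\cup D)$. There are at most $N^{122}$ frames. For each frame define

$$\nu_\ell=\min\{|G|:G\subseteq I,\ H\cup J\cup G\notin\mathcal H_\ell\},$$

with $\nu_\ell=N$ if no such $G$ exists. This integer lies in $[0,N]$ and is nondecreasing in $\ell$. The vector of these integers over all frames therefore changes at most $N^{123}$ times. Since $M=N^{250}$, it is constant on some run of at least $N^{126}$ consecutive levels.

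For each frame with $\nu_\ell<N$ on this run, fix a minimizer $G$ at the last level of the run. By nesting, $G$ is a minimizer at every level of the run. Consider all sets

$$H\cup J\cup Y\cup A,\qquad Y\text{ a prefix of }G,\quad A\text{ an arc of }I\setminus G.\tag{4}$$

Over all frames there are at most $N^{125}$ of them. Each lies in $\mathcal H_\ell\setminus\mathcal H_{\ell-1}$ for at most one $\ell$. Hence we can fix a level $\ell\ge2$ in the run such that

$$\text{every set (4) that lies in }\mathcal H_\ell\text{ also lies in }\mathcal H_{\ell-1}.\tag{5}$$

From now on write $b=b^\ell$ and $\beta=\beta^\ell$. Weights refer to $b$ unless stated otherwise.

**Step 2 (room on both sides of the boundary).** Let $J$ be the 60 heaviest elements of $U_0$ and $D$ the next 60. Let $u$ be the least weight in $D$. Put

$$H^+=H\cup J,\qquad U=U_0\setminus(J\cup D),\qquad x=\beta-b(H^+),\qquad W=b(U),\qquad E=W-x.$$

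Elements of $U$ have weight at most $u$ and cost at most $c^*$. We claim that

$$x\ge60u,\qquad E\ge60u+W/s.\tag{6}$$

The set $H^+\cup D$ is small, so it lies in $\mathcal H_1\subseteq\mathcal H_\ell$. This gives $x\ge b(D)\ge60u$.

For the second bound, split $S\setminus H$ greedily into $s$ parts, each of $b^M$-weight at most $b^M(S\setminus H)/s+u_0$. Some part $\Pi$ has $b(U\cap\Pi)\ge W/s$. The set $H\cup(U\setminus\Pi)$ arises from $S$ by deleting $\Pi$ and at most 123 further elements outside $H$. By (3) it lies outside $\mathcal H_M$, and hence outside $\mathcal H_\ell$. Thus $W-W/s>x+b(J)\ge x+60u$, which proves (6).

**Step 3 (light elements for fine adjustment).** Call an arc $I$ of $U$ *admissible* if $x+9u\le b(I)\le x+10u$. By (6), an admissible arc starts at every element of $U$.

For such an arc, the set $G$ fixed for the frame $(J,D,I)$ is a smallest subset of $I$ with weight above $x$. Let $\nu=|G|$, and let $\tau_I$ be the $\nu$-th largest weight in $I$. The $\nu-1$ heaviest elements of $I$ weigh at most $x$, and the $\nu$ heaviest have total weight in $(x,x+\tau_I]$. With $Z=I\setminus G$, this gives four facts.

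- (a) $(\nu-1)\tau_I\le x$.
- (b) $8u\le b(Z)\le10u$, because $x<b(G)\le x+u$.
- (c) The elements of $I$ lighter than $\tau_I$ weigh at most $10u$ in total.
- (d) Every $j\in Z$ has $b_j\le2\tau_I$.

To see (d), replace the lightest element of $G$, which weighs at most $\tau_I$, by $j$. The new set has $\nu$ elements, so $x-\tau_I+b_j\le x+\tau_I$.

Fix an admissible arc that minimizes $\tau_I$, with its sets $G$ and $Z$. Write $\tau=\tau_I$ and $\sigma=\min(2\tau,u)$, so that $b_j\le\sigma$ on $Z$. At most $1+W/x=2+E/x$ consecutive admissible arcs cover $U$. By (c) and (6),

$$b(\{j\in U:b_j<\tau\})\ \le\ 10u(2+E/x)\ \le\ 20u+E/6.\tag{7}$$

Finally, let $Y$ be the longest prefix of $G$ with $x-\sigma-b(Y)\ge4u$. It exists by (6), and it is a proper prefix because $b(G)>x$. Together with (a), this yields

$$4u\le x-\sigma-b(Y)\le5u,\qquad |Y|\le x/\tau.\tag{8}$$

**Step 4 (the tests).** The *signature* of the suspect is $(\ell,H^+,u,\tau,c^*)$. It determines $b$, $\beta$, $x$ and $\sigma$. Given $\ell$, each of the last three entries takes at most $N$ values. So there are at most $N^{250}N^{h+60}N^3$ signatures.

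For each signature that occurs, choose a suspect $S'$ with that signature whose set $Z$ has the least token cost. Denote its sets by $Y'$ and $Z'$. Put into $\mathcal T$ every member of $\mathcal S_i$ of the form

$$(H^+\cup Y'\cup A)\,\triangle\,X,\qquad A\text{ an arc of }Z',\quad |X|\le48s+3.$$

Also put in every small set. Then $|\mathcal T|\le N^{h+48s+318}+N^{h+123}\le N^k$.

**Step 5 (no suspect lies in $\mathcal K_1$).** Assume (2), and suppose that a suspect $S$ lies in $\mathcal K_1$. Let $S'$ be the chosen suspect with the same signature. Unprimed objects belong to $S$. Define

$$P=\{j\in U:b_j\ge\tau\}\setminus(Z\cup Z').$$

By (7), (b) and (6), we have $b(P)-x\ge5E/6-40u\ge E/6$. Put

$$\gamma=\frac{2\sigma}{b(P)-x+\sigma},\qquad\text{so that}\qquad(1-\gamma)(x-\sigma)+\gamma\,b(P)=x+\sigma.\tag{9}$$

Then $0<\gamma\le12\sigma/E$. By (6), this gives both $\gamma\le1/5$ and $\gamma\le24\tau s/W$. Also $|Y'|+|P|\le(x+W)/\tau\le2W/\tau$. Hence $\gamma|Y'\triangle P|\le48s$.

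*A random test inside the boundary.* Let $z=x-\sigma-b(Y')$, which lies in $[4u,5u]$ by (8). Draw an arc $A^-$ of $Z'$ from Lemma A.1 with target $z$, and put $F^-=H^+\cup Y'\cup A^-$. This subset of $S'$ is a test, and $b(F^-)<\beta$. By (5) for $S'$, it lies in $\mathcal H_{\ell-1}$. By (2), it always lies in $\mathcal K_\ell$.

*A random test outside the boundary.* Draw $Y^+$ from Lemma A.2 applied to $Y'$, $P$ and $\gamma$. Put $z^+=x+\sigma-b(Y^+)$. By (9), $\mathbb Ez^+=(1-\gamma)z\in[3u,5u]$. Lemma A.2 then gives $0\le z^+\le8u\le b(Z')$.

Given $Y^+$, draw an arc $A^+$ of $Z'$ with target $z^+$, and put $F^+=H^+\cup Y^+\cup A^+$. The three parts are disjoint, and $b(F^+)>\beta$.

The three elements set aside in Step 1 provide the token budget needed for rounding:

$$C(H^+)+C(Y')+C(Z')+3c^*\le C(S'),\qquad C(H^+)+C(P)+C(Z')+3c^*\le C(S).$$

The second inequality uses $C(Z')\le C(Z)$ and $P\cap Z=\emptyset$. By Lemma A.2, $F^+\in\mathcal S_i$. Since $|Y^+\triangle Y'|\le48s+3$, the set $F^+$ is a test. It lies outside $\mathcal H_\ell$, so by (2) it always lies outside $\mathcal K_\ell$.

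*The contradiction.* The means satisfy

$$\mathbb E\mathbf 1_{F^+}=\mathbf 1_{H^+}+(1-\gamma)\mathbf 1_{Y'}+\gamma\mathbf 1_P+\frac{(1-\gamma)z}{b(Z')}\mathbf 1_{Z'}=(1-\gamma)\,\mathbb E\mathbf 1_{F^-}+\gamma\,\mathbf 1_{H^+\cup P}.$$

The set $H^+\cup P$ is contained in $S\in\mathcal K_1$, so it lies in $\mathcal K_\ell$. Apply the weights of the knapsack family $\mathcal K_\ell$ to both sides. The left side exceeds its threshold and the right side does not. This is a contradiction.

**Step 6 (random deletion).** Let $S\in\mathcal K_1$. Its small subsets are tests in $\mathcal K_1$, so they lie in $\mathcal H_1$. If $S$ is itself small, we are done. Otherwise Step 5 shows that $S$ is not deep.

Put $v_j=\min(b^M_j/u_0,1)$ and $V=b^M(S\setminus H)/u_0$, so that $v(S)=h+V$. Since (3) fails, $S_\varepsilon\notin\mathcal H_M$ implies $v(S\setminus S_\varepsilon)<124+V/s$. By concavity, $1-e^{-\lambda v_j}\ge v_j(1-e^{-\lambda})$. The exponential Markov inequality gives

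$$\Pr(S_\varepsilon\notin\mathcal H_M)\le\exp\Big(\lambda(124+V/s)-\varepsilon(1-e^{-\lambda})(h+V)\Big).$$

Our parameters satisfy $\varepsilon(1-e^{-\lambda})\ge(\ln k)/k\ge\lambda/s$, so the terms in $V$ have nonpositive sum. The remaining terms sum to $-\ln k$. ∎

## B PROOFS FOR SECTION 4

### B.1 Estimates and updates

Let $\mu_i(F)=p_iq_i(F)$, and let $\hat\mu_i(F)$ be its empirical mean in a trial. Let $\hat\mu_i$ and $\hat z_i$ be the mean indicator and mean score in the initial trial of $\{i\}$. Define $\hat r_i$ by clipping $\hat z_i/\hat\mu_i$ to $[0,1]$, with $\hat r_i=0$ if $\hat\mu_i=0$. The policy uses $\hat f_i(F)=\hat r_i\,\hat\mu_i(F)$.

**Lemma B.1 (Singleton scores suffice).** *If these empirical means are all within $\xi=\eta/16$ of their expectations, then $|\hat f_i(F)-f_i(F)|\le\eta/4$.*

*Proof.* Let $e_i=|\hat r_i-\max(r_i,0)|\le1$. Clipping does not increase distances, so $e_i\hat\mu_i\le|\hat z_i-r_i\hat\mu_i|\le2\xi$. Hence $e_i\,\mu_i(\{i\})\le3\xi$. By Assumption 1, $\mu_i(F)\le\mu_i(\{i\})$. The error is therefore at most $\hat r_i\xi+e_i\mu_i(F)\le4\xi$. ∎

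The next lemma is the argument of Maass and Turán (1994), with the weights kept positive.

**Lemma B.2 (Few updates).** *There is an update rule whose guesses are knapsack families and which, for any target knapsack family, receives at most $O(N^2\ln N)$ misclassified sets.*

*Proof.* Consider the following system in the $N$ variables $(b,\beta)$:

- $b_j\ge1$ for all $j$;
- $b(S)\le\beta-1$ for $S$ in the target;
- $b(S)\ge\beta+1$ for all other $S\in\mathcal S_i$.

It is solvable, after shifting the target's threshold slightly and scaling. Its matrix has full column rank, so the solution set has a vertex. By Cramer's rule, the coordinates of this vertex are at most $N!$ in absolute value. Adding any vector in $[0,1/(2N)]^N$ to it still represents the target. This cube lies in the box $[1,N!+1]^{N-1}\times[-N!,N!+1]$.

Maintain a convex body, initially the box, and guess the family defined by its centroid. On a misclassified set $F$, intersect the body with $\{b(F)\le\beta\}$ or $\{b(F)\ge\beta\}$, according to the correct label. The cube is never cut.

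By Grünbaum (1960), a halfspace whose interior omits the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. The box has at most $(6N\cdot N!)^N$ times the volume of the cube. The bound follows. ∎

### B.2 Proof of Theorem 2

Since $N\ge t$ is large, Lemma B.2 allows at most $N^3$ updates per guess. If a guess exceeds this number, or its convex body loses all volume, the policy stops and keeps its current file.

**Step 1 (length of exploration).** There are $N^{255}$ guesses, so there are at most $N^{259}$ rounds. A round has at most $N^{k+256}$ trials. Including the singletons, there are at most $N^{k+516}$ trials. They occupy at most $N^{k+1027}$ sessions and need at most $N^{k+517}$ edits.

The policy waits for edits only in epochs whose cap it has used up. There are at most $N^{k+517}/m$ such epochs. Exploration therefore lasts at most

$$N^{k+1027}(1+L/m)\le T/N^2$$

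sessions. Removals precede additions, so all intermediate files are feasible.

**Step 2 (accuracy).** Condition on the past at the start of a trial. By Hoeffding's inequality, each empirical mean errs by more than $\eta/16$ with probability at most $2\exp(-N^3/512)\le2e^{-N^2}$. There are at most $N^{k+517}$ such means, and $k+520\le N$. So all are accurate with probability at least $1-N^{-2}$. Assume this event from now on.

By Lemma B.1, every counterexample to $\mathcal H_{i,\ell}$ is truly misclassified relative to the target $\{f_i\ge y_\ell-\eta/2\}$. The policy therefore does not stop early. A file tried in step 2 of the algorithm is always a counterexample to one of the two guesses involved.

Hence the policy commits in a round with nested guesses and no counterexample. Every file $F\ni i$ tried in that round satisfies, for all $\ell$,

$$f_i(F)\ge y_\ell\ \Longrightarrow\ F\in\mathcal H_{i,\ell}\ \Longrightarrow\ f_i(F)\ge y_{\ell+1}.\tag{10}$$

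**Step 3 (the committed file earns its fitted value).** Each $\phi_i$ is nonincreasing under inclusion. Thus every $i\in\hat S$ has $\phi_i(\hat S)\ge\kappa c_i>0$, since otherwise deleting $i$ would increase $\hat R$. By (10), $f_i(\hat S)\ge\phi_i(\hat S)>0$. In particular $w_i>0$, so $f_i(\hat S)=w_iq_i(\hat S)$. Summing gives $R(\hat S)\ge\hat R(\hat S)$.

**Step 4 (the fitted optimum is large).** Fix $i\in S^\star$, and let $\ell\ge0$ be the first level with $y_\ell\le f_i(S^\star)$. Conditional on $i\in S^\star_\varepsilon$, we claim that with probability at least $1-1/k$,

$$\phi_i(S^\star_\varepsilon)\ \ge\ y_{\ell+M}\ \ge\ f_i(S^\star)-(M+1)\eta.\tag{11}$$

This is trivial if $y_{\ell+M}\le0$. Otherwise apply Theorem 1 to the guesses $\mathcal H_{i,\ell},\dots,\mathcal H_{i,\ell+M-1}$ and the true families $\{f_i\ge y_\ell\},\dots,\{f_i\ge y_{\ell+M}\}$. Condition (2) follows from (10).

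Let $\pi_i=\max\{0,f_i(S^\star)-\kappa c_i\}$, so that $\sum_{i\in S^\star}\pi_i\ge R^\star$. Let $S^\circ$ consist of those $i\in S^\star_\varepsilon$ that satisfy (11) and have $\pi_i>0$. It is feasible. Passing from $S^\star_\varepsilon$ to $S^\circ$ lowers no remaining $\phi_i$. Therefore

$$\hat R(\hat S)\ \ge\ \mathbb E\hat R(S^\circ)\ \ge\ (1-\varepsilon)(1-1/k)\sum_{i\in S^\star}\pi_i-N(M+1)\eta\ \ge\ (1-\varepsilon-1/k)R^\star-N^{-2}.$$

**Step 5 (total regret).** Exploration and the failure event each contribute at most $T\Delta_{\max}/N^2$. By Steps 3 and 4, the other sessions contribute at most $T((\varepsilon+1/k)R^\star+N^{-2})$. Since $k=t-1029$, we have $\varepsilon+1/k=(\ln t+O(\ln\ln t))/t$. ∎

### B.3 Proof of Theorem 3

Put $d=t+1$ and $\alpha=(\ln d-3\ln\ln d)/d$.

**A graph with no small dominating set.** Given $d$-element sets $\Gamma_v\subseteq[n]\setminus\{v\}$ for $v\in[n]$, call $D\subseteq[n]$ *dominating* if $\Gamma_v$ meets $D$ for every $v\notin D$.

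Choose the $\Gamma_v$ independently and uniformly, and let $n\to\infty$ with $d$ fixed. For a fixed $D$ of size $\lfloor\alpha n\rfloor$ and $v\notin D$, the set $\Gamma_v$ misses $D$ with probability $(1-\alpha)^d+o(1)$. The expected number of dominating sets of this size is thus at most

$$\exp\Big(n\big[\alpha\ln(e/\alpha)-(1-\alpha)^{d+1}+o(1)\big]\Big).$$

As $d\to\infty$, the first term in the bracket is asymptotic to $(\ln d)^2/d$ and the second to $(\ln d)^3/d$. For large $d$ the expectation therefore tends to zero with $n$. Supersets of dominating sets are dominating. So we can fix $n=n(t)$ and sets $\Gamma_v$ for which every dominating set has more than $\alpha n$ elements.

**Instances.** Split the pool into $n$ *topics*, each with at least $\lfloor N/n\rfloor$ instructions. Independently in each topic, declare one uniformly random instruction *lean*. For $i$ in topic $v$, set

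$$a_{ij}=\begin{cases}d+1&j\ne i\text{ lies in topic }v,\\ 1&j\text{ is lean and its topic lies in }\Gamma_v,\\ 1+1/d&j\text{ is not lean and its topic lies in }\Gamma_v,\\ 0&\text{otherwise.}\end{cases}$$

All instructions use one smooth nonincreasing curve, equal to $1/2$ on $[0,d]$ and to $0$ on $[d+1/d,\infty)$. Take $p_i=r_i=c_i=1$, $\kappa=1/4$ and $B=n$. Every feasible file has value in $[-n/4,n/4]$, and the file of all lean instructions attains $n/4$. Thus $R^\star=n/4$ and $\Delta_{\max}\le2R^\star$.

**The null instance.** Consider also the instance with no lean instructions. There, a loaded instruction of topic $v$ has compliance $1/2$ exactly when it is alone in its topic and fewer than $d$ loaded instructions have topics in $\Gamma_v$. Otherwise its compliance is zero.

For a file $S$, let $D$ be the set of topics with no loaded instruction of positive compliance. If $v\notin D$, some topic in $\Gamma_v$ is absent from $S$ and so belongs to $D$. Hence $D$ is dominating. The null value of $S$ is therefore at most $(n-|D|)/4\le(1-\alpha)R^\star$.

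**Indistinguishability.** A file has different compliances in the true and null instances only if, for some $v$, its instructions with topics in $\Gamma_v$ are exactly the $d$ lean ones. For a fixed file this has probability at most $n\lfloor N/n\rfloor^{-d}$.

Any policy plays at most $\min\{T,\,1+m\lceil T/L\rceil\}\le4N^t$ distinct files. For this inequality, use the first term when $m\ge L$, and the second term with $m\le N$ otherwise.

Run the policy on the null instance. Its files are independent of the choice of lean instructions. With probability at least

$$1-4N^t\,n\lfloor N/n\rfloor^{-(t+1)},$$

none of them distinguishes the two instances. On that event a coupled run on the true instance is identical, and it loses at least $\alpha R^\star$ in every session.

For fixed $t$, this probability tends to one as $N\to\infty$. Also $\alpha>(\ln t-4\ln\ln t)/t$ for large $t$. Averaging over the lean instructions gives an instance with the claimed regret. ∎

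### B.4 Proof of Proposition 2

Take $p_i=r_i=c_i=1$, $B=N$ and $\kappa=1/(4d)$. Hide a uniformly random set $G$ of $N/2$ instructions. Call a file *special* if it is contained in $G$ and has more than $d$ elements. A fixed file is special with probability at most $2^{-d}$.

For (a), write $x=|S\cap G|$ and $y=|S\setminus G|$. A loaded instruction outside $G$ has compliance $1/(2y)$. A loaded instruction in $G$ has compliance $1/(2\min(x,d))$ if $y=0$, and zero otherwise. These are nonincreasing functions of the additive loads $y$ and $x+Ny$, respectively, so (1) holds. Every nonempty file that is not special has value exactly $1/2-\kappa|S|$.

For (b), let $q_i(S)=1/(2d)$ if $|S|\le d$ or $S\subseteq G$, and $q_i(S)=0$ otherwise. This satisfies Assumption 1. It is the usual hidden-set construction for independence oracles (see Karp, Upfal and Wigderson, 1988).

In both settings $R^\star=R(G)=N/(8d)\ge1/2$. A file that is not special has value at most $1/2=(4d/N)R^\star$, and its feedback follows a rule that does not involve $G$. Run the policy against that rule. With probability at least $1-T2^{-d}$ it plays no special file, and on that event the run coincides with the true one. Each session then loses at least $(1-4d/N)R^\star$. Averaging over $G$ completes the proof. ∎
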